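# ON THE CONVERGENCE OF AN IMPLEMENTABLE REDUCED GRADIENT METHOD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Mukai and Polak gave a reduced gradient method for $\min\{f(x)\mid g(x)=0,\ x\ge 0\}$ in which every feasibility restoration is cut off after finitely many Newton steps. They showed that the accumulation points of a bounded infinite sequence of iterates are Kuhn-Tucker points. Their hypotheses are smoothness, a regularity condition on the constraints at every point, nondegeneracy, and the existence of an accumulation point for any nonterminating restoration. This paper gives a short, self-contained proof of their whole theorem, including the case in which the outer iteration stalls and the parts which they quote from an earlier report. The hypotheses are the same, except that $g$, like $f$, need only be once continuously differentiable.

## 1. Introduction

A reduced gradient method for nonlinear constraints [1] must return to the feasible set after each step, and a computer can do this only approximately. Mukai and Polak [10] supplied a truncation rule and proved convergence under it (Theorem 2 and its Corollary in [10]). Their proof passes through a five-part intermediate hypothesis on the search directions, a semicontinuity result, and a chain of estimates on nested neighborhoods. It also takes three results from their report [11]: the convergence of an algorithm model, the properties of the restoration, and the properties of the projected gradient direction.

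This paper proves the same theorem, under Assumptions 2–4 below, from calculus, linear algebra and compactness alone. Three observations shorten the work.

1. The restoration's own acceptance test bounds the length of a Newton step by a multiple of the drop in infeasibility. These bounds telescope, so no local convergence theory for Newton's method is needed.
2. For both search directions, the slope bounds the error in the Kuhn-Tucker conditions. Neither continuity of the directions nor semicontinuity of their slopes is needed.
3. Both tests in the line search follow from one strict inequality for a continuous penalty function. It is enough to verify that inequality at a limit point, for a single step size.

The algorithm and the theorem are due to Mukai and Polak, and the tools have well-known precedents. The regularity condition and Newton's method for equations and inequalities are treated by Robinson [13]; for globalized versions see [4], [12]. Lemma 1 combines the familiar boundedness of multipliers under a constraint qualification [8] with the dual of a quadratic program [9]. The telescoping inequality is of Caristi's type [5]. The line search is Armijo's [2], and its analysis along subsequences follows the pattern used for gradient related directions [3].

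Fischer and Friedlander [7] simplified inexact restoration by searching on a penalty function; here such a function appears only in the proof. The recent analyses [6], [14] concern different methods, whose iterates are exactly feasible. We know of no proof of the present theorem other than that of [10] and [11]. We know [11] only through its use in [10], so some of our steps may have counterparts there. In particular, we claim no novelty for Section 2.

## 2. Algorithm Model

Let $\Delta\subset T\subset\mathbb R^n$. The model of [10] looks for a point of $\Delta$ by means of a cost $f$, a measure of infeasibility $p$, a restoration map $Q$ and an iteration map $A$. For $x\in\mathbb R^n$ and $\varepsilon>0$, both $Q(x,\varepsilon)$ and $A(x,\varepsilon)$ are nonempty subsets of $\mathbb R^n$. Vector norms are Euclidean, and $B(x,\rho)$ is the closed ball with center $x$ and radius $\rho$. The following conditions are numbered as in [10].

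**Assumption 1:**

- (i) $f:\mathbb R^n\to\mathbb R$ is of class $C^1$.
- (ii) $p:\mathbb R^n\to[0,\infty)$ is continuous and vanishes exactly on $T$.
- (iii) Every $y\in Q(x,\varepsilon)$ has $p(y)\le\varepsilon$.
- (iv) If $p(x)\le\varepsilon$, then $Q(x,\varepsilon)=\{x\}$.
- (v) If $z$ is fixed, $\varepsilon_i\to0$ and $x_i\in Q(z,\varepsilon_i)$, then the accumulation points of $\{x_i\}$ form a finite subset of $T$.
- (vi) Each compact set $C$ admits $M,e>0$ such that $Q(x,\varepsilon')\subset B(x,M\varepsilon)$ whenever $x\in C$, $p(x)\le\varepsilon\le e$ and $0<\varepsilon'\le\varepsilon$.
- (vii) If $p(x)\le\varepsilon$, then every $y\in A(x,\varepsilon)$ has $p(y)\le\varepsilon$.
- (viii) Each $z\in T\setminus\Delta$ admits $\rho,e>0$ and $\delta<0$ such that $f(y)-f(x)\le\delta$ whenever $x\in B(z,\rho)$, $0<\varepsilon\le e$ and $y\in A(x,\varepsilon)$. $\square$

Condition (viii) is equivalent to the implication

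$$x_i\to z\in T\setminus\Delta,\quad \varepsilon_i\to0,\quad y_i\in A(x_i,\varepsilon_i)\quad\Longrightarrow\quad \liminf_i\,[f(y_i)-f(x_i)]<0. \tag{1}$$

Indeed, (viii) clearly gives (1). If (viii) fails at $z$, the choices $\rho=e=-\delta=1/i$ produce sequences violating (1).

**Algorithm Model**

Parameters: $\gamma>0$, $\beta\in(0,1)$. Data: $z_0\in\mathbb R^n$, $\varepsilon_0>0$.

- Step 0: Begin with $i=j=0$ and $\varepsilon=\varepsilon_0$.
- Step 1: Choose $x\in Q(z_i,\varepsilon)$, and then $y\in A(x,\varepsilon)$.
- Step 2: If $f(y)-f(x)\le-\gamma\varepsilon$, put $z_{i+1}=y$ and increase $i$ by one. Otherwise put $x_j=x$, increase $j$ by one, and multiply $\varepsilon$ by $\beta$. In both cases return to Step 1. $\square$

**Theorem 1:** Let Assumption 1 hold.

- (i) If the model stays at some $z_i$ and generates an infinite sequence $\{x_j\}$, then the accumulation points of $\{x_j\}$ form a finite subset of $\Delta$.
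- (ii) If it generates a bounded infinite sequence $\{z_i\}$, then all accumulation points of $\{z_i\}$ belong to $\Delta$.

**Proof:** (i) Put $\varepsilon_j=\varepsilon_0\beta^j$. For large $j$ we have $x_j\in Q(z_i,\varepsilon_j)$, and some $y_j\in A(x_j,\varepsilon_j)$ has $f(y_j)-f(x_j)>-\gamma\varepsilon_j$. Apply Assumption 1(v), and then (1) along convergent subsequences.

(ii) Let $\eta_i$ and $w_i$ be the values of $\varepsilon$ and $x$ when $z_{i+1}$ is accepted. Then

$$w_i\in Q(z_i,\eta_i),\qquad z_{i+1}\in A(w_i,\eta_i),\qquad f(w_i)-f(z_{i+1})\ge\gamma\eta_i,$$

and $p(z_{i+1})\le\eta_i$ by Assumption 1(iii), (vii). Thus $\eta_i=\eta_{i-1}$ implies $w_i=z_i$, by Assumption 1(iv). If $\eta_i$ were eventually constant, we would get $f(z_i)\to-\infty$, which is impossible for a bounded sequence. Hence $\eta_i\to0$, and all accumulation points of $\{z_i\}$ lie in $T$.

When $\eta_i<\eta_{i-1}$ and $i$ is large, Assumption 1(vi) gives $\|w_i-z_i\|\le M\eta_{i-1}$. The numbers $\eta_{i-1}$ arising in this way are distinct terms of a decreasing geometric sequence, so $\sum\|w_i-z_i\|<\infty$. Since $f$ is Lipschitz on bounded sets, the positive numbers

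$$f(w_i)-f(z_{i+1})=[f(w_i)-f(z_i)]+[f(z_i)-f(z_{i+1})]$$

have bounded partial sums, and so tend to zero. The sequences $\{w_i\}$ and $\{z_i\}$ have the same accumulation points, and by (1) none of these lies in $T\setminus\Delta$. $\square$

## 3. The Restoration Map Q

From now on the problem is

$$\min\{f(x)\mid g(x)=0,\ x\ge0\},\qquad g:\mathbb R^n\to\mathbb R^m,\quad m\le n, \tag{2}$$

and $T$ is its feasible set. Superscripts denote components. We write $J(x)$ for the Jacobian of $g$, put $x^+=\max\{x,0\}$ and $x^-=\min\{x,0\}$ componentwise, and take

$$p(x)=\big(\|g(x)\|^2+\|x^-\|^2\big)^{1/2}.$$

The set $\Delta$ consists of the Kuhn-Tucker points. These are the $x\in T$ such that $\nabla f(x)=J(x)^T\psi+\nu$ for some $\psi\in\mathbb R^m$ and some $\nu\ge0$ with $\langle\nu,x\rangle=0$.

The letter $I$ denotes a subset of $\{1,\dots,n\}$ with $n-m$ elements, and $\bar I$ its complement. As subscripts, these sets select components of vectors and columns of $J$. For $\omega\ge0$, put

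$$t(x,I)=|\det J_{\bar I}(x)|,\qquad \mathcal G_\omega(x)=\{I\mid x^k\le x^l+\omega\ \text{ for all }k\in I,\ l\in\bar I\}.$$

Note that $\emptyset\ne\mathcal G_0(x)\subset\mathcal G_\omega(x)$. The next assumption is in force for the rest of the paper.

**Assumption 2:**

- (i) $f$ and $g$ are of class $C^1$.
- (ii) For every $x\in\mathbb R^n$, the only solution of $J(x)^T\psi+\nu=0$ with $\nu\ge0$ is $(\psi,\nu)=0$. $\square$

**Lemma 1:** (a) For each compact set $C$ and each $\tau>0$ there is a $K>0$ such that, for $x\in C$,

$$\|(\psi,\nu)\|\le K\|J(x)^T\psi+\nu\|\quad\text{for all }\psi\text{ and all }\nu\ge0, \tag{3}$$

and $\|J_{\bar I}(x)^{-1}\|\le K$ whenever $t(x,I)\ge\tau$.

(b) For all $x,b,c\in\mathbb R^n$ and $s\in\mathbb R^m$, the set $\{w\mid J(x)w=s,\ w\ge b\}$ is nonempty. Its unique point $w$ nearest to $c$ satisfies, for some $\psi$ and $\nu$,

$$w-c=J(x)^T\psi+\nu,\qquad \nu\ge0,\qquad\langle\nu,w-b\rangle=0. \tag{4}$$

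**Proof:** (a) The continuous function $\|J(x)^T\psi+\nu\|$ has a positive minimum on the compact set where $x\in C$, $\nu\ge0$ and $\|(\psi,\nu)\|=1$. This gives (3). The other bound follows from Cramer's rule.

(b) By (3), the function $\frac12\|c+J(x)^T\psi+\nu\|^2-\langle\psi,s\rangle-\langle\nu,b\rangle$ grows quadratically on $\{(\psi,\nu)\mid\nu\ge0\}$, so it has a minimizer there. At that minimizer put $w=c+J(x)^T\psi+\nu$. The partial gradients are $J(x)w-s$ and $w-b$. Minimality therefore gives $J(x)w=s$, $w\ge b$ and (4). Every $w'$ in the set satisfies $\langle w-c,w'-w\rangle=\langle\nu,w'-b\rangle\ge0$, so $w$ is the unique nearest point. $\square$

The restoration of [10] uses two solutions of the Newton equation $J(x)v=-g(x)$. When $t(x,I)>0$, $v_1(x,I)$ is the solution with $v_I=0$. The vector $v_2(x)$ is the solution of least norm among those with $x+v\ge0$; it exists by Lemma 1(b). The corresponding residuals are $\pi_1=\|g\|$ and $\pi_2=p$.

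**Restoration Subalgorithm**

Parameters: $a>0$ and $\alpha,\beta\in(0,1)$. Data: $z$, $\varepsilon$, a mode $j\in\{1,2\}$, and $I\in\mathcal G_0(z)$.

- Step 0: Put $u=z$.
- Step 1: If $j=1$ and either $t(u,I)\le a$ or $u^-\ne0$, change $j$ to $2$ and return to Step 0.
- Step 2: If $p(u)\le\varepsilon$, output $u$ and stop.
- Step 3: Let $v=v_1(u,I)$ if $j=1$, and $v=v_2(u)$ if $j=2$. Find the largest $\lambda\in\{1,\beta,\beta^2,\dots\}$ with
$$\pi_j(u+\lambda v)^2\le(1-\alpha\lambda)\,\pi_j(u)^2. \tag{5}$$
Replace $u$ by $u+\lambda v$ and return to Step 1. $\square$

The set $Q(z,\varepsilon)$ consists of the outputs for all choices of $j$ and $I$. Because of Step 1, we have $\pi_j(u)=p(u)$ whenever Step 2 or Step 3 is entered.

**Assumption 3:** If a run with $\varepsilon>0$ generates an infinite sequence of points $u$, that sequence has an accumulation point. $\square$

**Lemma 2:** Each compact set $C$ admits $M>0$ and $\sigma\in(0,1)$ with the following property. Whenever Step 3 is entered with $u\in C$, the required $\lambda$ exists, and $u'=u+\lambda v$ satisfies

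$$\|u'-u\|\le M\,[\pi_j(u)-\pi_j(u')],\qquad \pi_j(u')\le\sigma\,\pi_j(u). \tag{6}$$

**Proof:** Take $K$ from Lemma 1(a) with $\tau=a$. We claim that $\|v\|\le Kp(u)$. In mode 1 this follows from the bound on $J_{\bar I}(u)^{-1}$. In mode 2, use (4) with $c=0$, $b=-u$ and $s=-g(u)$. Since $u\ge u^-$, (3) gives

$$\|v\|^2=-\langle\psi,g(u)\rangle-\langle\nu,u\rangle\le\|(\psi,\nu)\|\,p(u)\le K\|v\|\,p(u),$$

which proves the claim.

In particular, $v$ is bounded for $u\in C$. Since $J$ is uniformly continuous on bounded sets and $J(u)v=-g(u)$, there is a $\lambda_0\in(0,1]$, independent of $u\in C$, $j$ and $I$, such that for $0<\lambda\le\lambda_0$,

$$\|g(u+\lambda v)-(1-\lambda)g(u)\|\le\frac{1-\alpha}{K}\,\lambda\|v\|\le(1-\alpha)\lambda\,\pi_j(u).$$

In mode 2 we also have $u+\lambda v\ge(1-\lambda)u$, so $\|(u+\lambda v)^-\|\le(1-\lambda)\|u^-\|$. In either mode, the triangle inequality now gives $\pi_j(u+\lambda v)\le(1-\alpha\lambda)\pi_j(u)$, which implies (5). Hence Step 3 accepts some $\lambda\ge\beta\lambda_0$.

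For the accepted $\lambda$, (5) and $\sqrt{1-\alpha\lambda}\le1-\alpha\lambda/2$ yield

$$\pi_j(u)-\pi_j(u')\ge\tfrac12\alpha\lambda\,\pi_j(u).$$

As $\|u'-u\|\le K\lambda\,\pi_j(u)$, we obtain (6) with $M=2K/\alpha$ and $\sigma=1-\alpha\beta\lambda_0/2$. $\square$

Fix $z$, $j$ and $I$, and run the subalgorithm with $\varepsilon=0$. List the points at which Step 2 is entered before any change of mode. We call this list, which may be empty, finite or infinite, a *path from $z$*.

There are finitely many paths from $z$, and each nonempty one begins at $z$. A positive $\varepsilon$ only makes a run stop sooner, so every point of $Q(z,\varepsilon)$ lies on one of these paths. For consecutive points of a path, (6) holds with $p$ in place of $\pi_j$.

**Lemma 3:** Each compact set $C$ admits an $M>0$ with the following property. If a path passes through $u\in C$ and $Mp(u)\le1$, then all its later points lie in $B(u,Mp(u))$. In particular,

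$$Q(u,\varepsilon)\subset B(u,Mp(u))\qquad\text{whenever }u\in C,\ \ Mp(u)\le1,\ \ \varepsilon>0. \tag{7}$$

**Proof:** Take $M$ from Lemma 2 for the set $C'=C+B(0,1)$. Let $u=u_0,u_1,\dots$ be the path from $u$ onward. If $u_0,\dots,u_k\in C'$, summing (6) gives

$$\|u_{k+1}-u\|\le M[p(u)-p(u_{k+1})]\le Mp(u)\le1.$$

Thus $u_{k+1}\in C'$, and the lemma follows by induction. $\square$

**Proposition 1:** Under Assumptions 2 and 3, every run with $\varepsilon>0$ stops, and $Q$ satisfies Assumption 1(iii)–(vi).

**Proof:** The mode changes at most once. A run that never stops therefore ends by following an infinite path on which $p>\varepsilon$. By Assumption 3, this path visits some compact ball infinitely often. By Lemma 2, $p$ never increases along the path, and after each visit it is multiplied by at most a fixed $\sigma<1$. So $p\to0$ along the path, a contradiction.

Conditions (iii) and (iv) follow from Step 2, which is first entered with $u=z$. Condition (vi) follows from (7), with $e=1/M$.

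In (v), every accumulation point lies in $T$, since $p(x_i)\le\varepsilon_i$. It also lies in the closure of one of the finitely many paths from $z$. So it suffices to show that two points $w,w'\in T$ in the closure of the same path coincide. Choose $u_k\to w$ and $u_k'\to w'$ on that path, and a compact set $C$ containing both sequences. For large $k$, apply Lemma 3 to whichever of $u_k,u_k'$ comes first. This gives $\|u_k-u_k'\|\le M\max\{p(u_k),p(u_k')\}\to0$, so $w=w'$. $\square$

**Remark:** Condition (v) does not assert that an accumulation point exists. One does exist if Assumption 3 is also imposed for $\varepsilon=0$. The first paragraph of the proof then shows that $p\to0$ on every infinite path. Lemma 3, applied at a late visit to the compact ball, shows that the path is bounded.

## 4. The Iteration Map A and the Complete Method

The method of [10] uses two search directions, both satisfying $J(x)d=0$. When $t(x,I)>0$, let

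$$r(x,I)=\nabla f(x)-J(x)^T\psi,\qquad\text{where }\ J_{\bar I}(x)^T\psi=\nabla f(x)_{\bar I}. \tag{8}$$

Then $r_{\bar I}=0$, and $r_I$ is the reduced gradient. The direction $d=d_1(x,I)$ is determined by $J(x)d=0$ and

$$d^l=\begin{cases}-r^l&\text{if }r^l<0,\\ -(x^+)^l\,r^l&\text{if }r^l\ge0,\end{cases}\qquad l\in I. \tag{9}$$

The direction $d_2(x)$ is the point of $\{d\mid J(x)d=0,\ x^++d\ge0\}$ nearest to $-\nabla f(x)$.

Given $\omega_1>0$ and $\omega_2\ge0$, let $\tilde Y$ be the set of $x$ such that $t(x,I)>\omega_1$ for all $I\in\mathcal G_{\omega_2}(x)$. Put

$$D(x)=\begin{cases}\{d_1(x,I)\mid I\in\mathcal G_0(x)\}&\text{if }x\in\tilde Y,\\ \{d_2(x)\}&\text{otherwise,}\end{cases}\qquad \phi(x)=\max_{d\in D(x)}\langle\nabla f(x),d\rangle.$$

**Iteration Map A**

Parameters: $\gamma,\lambda_s,\lambda_e>0$ and $\alpha,\beta\in(0,1)$. Data: $x\in\mathbb R^n$, $\varepsilon>0$.

- Step 1: Choose $d\in D(x)$ and put $\lambda=\lambda_s$.
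- Step 2: If $\phi(x)>-\gamma\varepsilon$ or $\lambda<\lambda_e\varepsilon$, output $x$ and stop.
- Step 3: If $f(x+\lambda d)-f(x)>\alpha\lambda\phi(x)$, go to Step 5.
- Step 4: Choose $y\in Q(x+\lambda d,\varepsilon)$. If $f(y)-f(x)\le\alpha\lambda\phi(x)$, output $y$ and stop.
- Step 5: Multiply $\lambda$ by $\beta$ and return to Step 2. $\square$

The set $A(x,\varepsilon)$ consists of all possible outputs. In [10] it is further required that $d$ have the least slope in $D(x)$, that $\omega_2>0$, and that $\lambda_e<\lambda_s/\varepsilon_0$. The proof does not use these restrictions. It does use the nondegeneracy hypothesis of [10].

**Assumption 4:** If $z\in T$ and $I\in\mathcal G_0(z)$, then $z^l>0$ for all $l\in\bar I$. $\square$

**Lemma 4:** Let Assumptions 2 and 4 hold, let $x_i\to z\in T\setminus\Delta$, and let $d_i\in D(x_i)$. Then, along a subsequence, $d_i\to d_*$ and $\phi(x_i)\to\phi_*$, where

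$$\langle\nabla f(z),d_*\rangle\le\phi_*<0,\qquad p(z+\lambda d_*)=o(\lambda)\quad\text{as }\lambda\downarrow0.$$

**Proof:** We first show that for every $x$ and every $d\in D(x)$ there are $h$, $\psi$ and $\nu\ge0$ with

$$\nabla f(x)+h=J(x)^T\psi+\nu,\qquad -\langle\nabla f(x),d\rangle\ge\|h\|^2+\sum_l(x^+)^l\min\{\nu^l,(\nu^l)^2\}. \tag{10}$$

For $d_2(x)$, take $h=d$, and take $\psi,\nu$ from (4) with $c=-\nabla f(x)$, $b=-x^+$ and $s=0$. Then $-\langle\nabla f(x),d\rangle=\|h\|^2+\langle\nu,x^+\rangle$. For $d_1(x,I)$, take $\psi$ from (8), $h=-r^-$ and $\nu=r^+$. Then $-\langle\nabla f(x),d\rangle=-\langle r,d\rangle=\|h\|^2+\sum_l(x^+)^l(\nu^l)^2$. This proves (10), and shows that $\phi\le0$.

After passing to a subsequence, one of two cases holds for all $i$.

*Case 1: $d_i=d_1(x_i,I)$ with $I$ fixed, $x_i\in\tilde Y$ and $I\in\mathcal G_0(x_i)$.* Since $t(x_i,I)>\omega_1$, Lemma 1(a) shows that $r(x_i,I)$ and $d_i$ are bounded. So we may assume $d_i\to d_*$. The inequalities defining $\mathcal G_0$ pass to the limit, so $I\in\mathcal G_0(z)$. If $z^l=0$, then $l\in I$ by Assumption 4, and (9) gives $d_i^l\ge-(x_i^+)^l\,|r^l(x_i,I)|$. The right side tends to zero.

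*Case 2: $d_i=d_2(x_i)$.* Here (10) with $h=d_i$ gives $\|d_i\|\le\|\nabla f(x_i)\|$. So we may again assume $d_i\to d_*$, and then $z+d_*\ge0$.

In both cases $d_*^l\ge0$ whenever $z^l=0$, so $z+\lambda d_*\ge0$ for small $\lambda>0$. Also $g(z)=0$ and $J(z)d_*=0$. Hence $p(z+\lambda d_*)=\|g(z+\lambda d_*)\|=o(\lambda)$. Since $\langle\nabla f(x_i),d_i\rangle\le\phi(x_i)\le0$, we may further assume $\phi(x_i)\to\phi_*$, with $\langle\nabla f(z),d_*\rangle\le\phi_*\le0$.

Suppose $\phi_*=0$. Apply (10) at $x_i$ to a direction attaining the maximum $\phi(x_i)$, and call the resulting vectors $h_i,\psi_i,\nu_i$. Then $h_i\to0$, so $(\psi_i,\nu_i)$ is bounded by (3). By (10), any accumulation point $(\psi,\nu)$ satisfies $\nabla f(z)=J(z)^T\psi+\nu$, $\nu\ge0$, and $z^l\nu^l=0$ for all $l$. Thus $z\in\Delta$, a contradiction. $\square$

**Proposition 2:** Under Assumptions 2–4, the procedure defining $A$ always stops, and $A$ satisfies Assumption 1(vii), (viii).

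**Proof:** Step 2 allows only finitely many trials, and each restoration stops by Proposition 1. The output is either $x$ or a point with $p\le\varepsilon$, which gives (vii).

For (viii) we verify (1). Let $x_i,z,\varepsilon_i,y_i$ be as in (1), and let $d_i$ be the direction used in computing $y_i$. Pass to the subsequence given by Lemma 4. Take $M$ from Lemma 3 for $C=B(z,1)$, and let $L$ be a Lipschitz constant of $f$ on $B(z,2)$. Define a continuous function and an open neighborhood of $z$ by

$$F=f+LMp,\qquad U=\{u\mid\|u-z\|<1,\ Mp(u)<1\}.$$

By (7), for all $u\in U$, $\varepsilon>0$ and $y\in Q(u,\varepsilon)$,

$$f(u)\le F(u)\quad\text{and}\quad f(y)\le F(u). \tag{11}$$

Lemma 4 gives $F(z+\lambda d_*)-f(z)\le\lambda\phi_*+o(\lambda)$. Since $\phi_*<0$ and $\alpha<1$, we can fix one trial step $\lambda=\lambda_s\beta^k$ so small that

$$z+\lambda d_*\in U,\qquad F(z+\lambda d_*)-f(z)<\alpha\lambda\phi_*.$$

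By continuity, for all large $i$,

$$x_i+\lambda d_i\in U,\qquad F(x_i+\lambda d_i)-f(x_i)<\alpha\lambda\phi(x_i).$$

By (11), this $\lambda$ passes the tests in both Step 3 and Step 4. For large $i$ we also have $\phi(x_i)\le-\gamma\varepsilon_i$ and $\lambda\ge\lambda_e\varepsilon_i$, so Step 2 cannot end the search before $\lambda$ is tried. The procedure therefore stops in Step 4 with a step size of at least $\lambda$. Hence

$$f(y_i)-f(x_i)\le\alpha\lambda\phi(x_i)\to\alpha\lambda\phi_*<0,$$

which proves (1). $\square$

Parts (i) and (ii) of Assumption 1 are immediate from Assumption 2(i) and the formula for $p$. Propositions 1 and 2 supply the remaining parts, and Theorem 1 then applies. We have obtained the theorem and corollary of Mukai and Polak.

**Theorem 2:** Under Assumptions 2–4, the maps $Q$ and $A$ for problem (2) are evaluated in finitely many steps, and $f$, $p$, $Q$ and $A$ satisfy all eight parts of Assumption 1. $\square$

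**Corollary:** Let Assumptions 2–4 hold, and run the Algorithm Model with these maps from any $z_0\in\mathbb R^n$ and $\varepsilon_0>0$.

- (i) If it stays at some $z_i$ and generates an infinite sequence $\{x_j\}$, then $\{x_j\}$ has only finitely many accumulation points, and each is a Kuhn-Tucker point of (2).
- (ii) If it generates a bounded infinite sequence $\{z_i\}$, then every accumulation point of $\{z_i\}$ is a Kuhn-Tucker point of (2). $\square$
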